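# Finite termination forces orthogonality in gradient methods with momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delayed weighted gradient method (DWGM) terminates on strictly convex quadratics, and its gradients are conjugate although its steps impose no such condition. We show that orthogonality of this kind is unavoidable. We study, in exact arithmetic, all gradient methods with one momentum term and nonzero step lengths whose coefficients are arbitrary functions of the inner products available with one matrix-vector product per iteration. If such a method always terminates in $n$ iterations in dimension $n\ge4$, then on problems requiring all $n$ iterations it minimizes a combination of the objective and the squared gradient norm over the Krylov subspaces. Among these methods, only DWGM has monotone gradient norms on all such problems. Our main result allows delayed termination. Suppose that, for all large $p$, the method terminates within $3p/2-3$ iterations whenever the Hessian has $p$ distinct eigenvalues. Then, after a bounded number of steps and up to two steps before the conjugate gradient method would terminate, it is the conjugate gradient recurrence for a rationally modified, possibly indefinite, inner product. The theorem also holds for almost every problem, and in that form the factor $3/2$ is sharp. Methods that keep using Nesterov's extrapolation cannot terminate with any smaller factor.

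**Keywords:** Gradient methods, conjugate gradient methods, momentum, finite termination, orthogonal polynomials.

## 1 Introduction

The delayed weighted gradient method (DWGM) was proposed by Oviedo [12] as a low-cost alternative to the conjugate gradient (CG) method [7] for convex quadratics. Andreani and Raydan [1] proved that its gradients are mutually conjugate, that it minimizes the gradient norm on the explored variety, and that it terminates in $p$ iterations when the Hessian has $p$ distinct eigenvalues. None of these properties is built into the algorithm. It is therefore natural to ask which other gradient-type methods terminate as CG does, and whether any of them does so without orthogonality.

Sufficient conditions are well understood. Oviedo, Andreani and Raydan [13] found a one-parameter family of terminating methods joining CG and DWGM. More generally, minimization in a norm given by a positive polynomial in the Hessian leads to a momentum recurrence [2, 6]. Termination has also been studied for limited-memory quasi-Newton methods [8], and for special step lengths in low dimension [17]. The Faber–Manteuffel theorem [4] is a converse of a different kind: it assumes orthogonality and characterizes the matrices. We know of no result that assumes only termination and characterizes the methods.

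In this work we obtain such a characterization for methods with one momentum term and nonzero step lengths. The coefficients may be any functions of the inner products available with one product per iteration. No continuity, descent property or line search is assumed, and arithmetic is exact. We prove the following.

- Termination in $n\ge4$ iterations forces the family of [13], with a parameter fixed by the first step (Theorem 3). Adding monotonicity of the gradient norm leaves only DWGM (Corollary 4).
- Termination within $3p/2-3$ iterations, for all large $p$, still forces a CG recurrence up to iteration $p-2$. The inner product may be indefinite, and it is a rational modification of the usual one, of bounded degree (Theorem 8).
- A method that keeps using Nesterov's extrapolation cannot terminate within $(3/2-\varepsilon)p$ iterations for all large $p$ (Theorem 9).
- The heavy ball method can be completed so that it terminates in fewer than $3p/2$ iterations on almost every problem (Theorem 10). Theorem 8 also holds for almost every problem, so its threshold is sharp in that setting, up to an additive constant.

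The CG error vanishes at iteration $p$. Hence these results also apply to any such method whose error, with the stated delay, is guaranteed to stay within some factor of the CG error.

The last step in the proof of Theorem 8 passes from a bounded linear relation between two orthogonal families to a rational modification. Arguments of that type are known [14, 18]. The main difficulty is to obtain a bounded relation from a delay that grows linearly with $p$. Our tool is a differentiation argument, similar in spirit to the proof of the Grauert–Mülich theorem [11].

Section 2 defines the methods and collects classical facts. Section 3 treats termination without delay, and Section 4 treats delayed termination. Section 5 contains closing remarks.

## 2 Momentum methods and DWGM

Consider the minimization of

$$f(x)=\tfrac12x^TAx-b^Tx,\tag{2.1}$$

where $A$ is symmetric and positive definite, and write $g_k=\nabla f(x_k)$. Fix an open interval $I\subseteq(0,\infty)$, taking $I=(0,\infty)$ if no spectral bounds are known. A *problem* is a triple $(A,b,x_0)$, of any dimension, with $g_0\ne0$ and the spectrum of $A$ in $I$. Its *grade* $p$ is the number of eigenspaces on which $g_0$ has a nonzero component. Let $\mathcal P_k$ denote the real polynomials in $z$ of degree at most $k$, and put

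$$\mathcal L(q)=g_0^Tq(A)g_0,\qquad m_i=\mathcal L(z^i),\qquad \mathcal K_k=\{q(A)g_0:q\in\mathcal P_{k-1}\}.$$

A *two-step method* (in the form used in [9]) starts from $x_{-1}=x_0$ and, while $g_k\neq0$, computes

$$x_{k+1}=x_k-t_k\nabla f\big(x_k+\gamma_k(x_k-x_{k-1})\big)+\theta_k(x_k-x_{k-1}).\tag{2.2}$$

We set $\theta_0=\gamma_0=0$ and require $t_k(1+\gamma_k)\ne0$. The coefficients are arbitrary functions of $k$ and $m_0,\dots,m_{2k+2}$. These moments determine all inner products in $\mathcal K_{k+2}$, the space available after $k+1$ products with $A$. The rules may be tailored to $I$ and to a given dimension, but they have no access to the optimal value of $f$.

A *momentum method* is a two-step method with $\gamma_k=0$ for all $k$. Examples are gradient methods, the heavy ball and Chebyshev methods, the method of parallel tangents [16], and nonlinear CG methods with the usual line searches. DWGM is the case $t_k=\alpha_k\beta_k$, $\theta_k=\beta_k-1$, in the notation of [1]. Nesterov's method [10] is the two-step method with $\gamma_k=\theta_k$.

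We have $g_k=P_k(A)g_0$, where $P_{-1}=P_0=1$ and

$$P_{k+1}=M_kP_k-N_kP_{k-1},\qquad M_k=1+\theta_k-t_k(1+\gamma_k)z,\quad N_k=\theta_k-t_k\gamma_kz.\tag{2.3}$$

Thus $\deg P_k=k$ and $P_k(0)=1$, and $P_k$ depends only on $m_0,\dots,m_{2k}$.

The monic orthogonal polynomials of $\mathcal L$ satisfy $\pi_{-1}=0$, $\pi_0=1$ and

$$\pi_{k+1}=(z-a_k)\pi_k-d_k\pi_{k-1},\qquad 0\le k<p,\tag{2.4}$$

with $d_k>0$ and $\mathcal L(\pi_k^2)=d_0\cdots d_k$. Consecutive polynomials $\pi_k$ are coprime. The last one, $\pi_p$, is the minimal polynomial of $g_0$, so $g_K=0$ if and only if $\pi_p$ divides $P_K$.

Let $H_k\subset\mathbb R^{2k}$ be the set of vectors $(d_0,a_0,\dots,d_{k-1},a_{k-1})$ for which all $d_i>0$ and the zeros of $\pi_k$ lie in $I$. We call its elements *histories*. The next two lemmas are classical; see [3, Ch. I] and [5].

**Lemma 1.**

(a) *The parameter vectors of the problems of grade $p$ fill the open set $H_p$.*

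(b) *Every element of $H_{k+1}$ truncates to an element of $H_k$. For $h\in H_k$, the pairs $(d,a)$ with $(h,d,a)\in H_{k+1}$ form a nonempty open set.*

(c) *For $i<2p$, the first $i+1$ parameters and the moments $m_0,\dots,m_i$ determine each other smoothly.*

In particular, on problems of grade greater than $k$, the history $h\in H_k$ determines $P_0,\dots,P_{k-1}$, and $(h,d_k)$ determines $P_k$. "Almost every problem of grade $p$" refers to Lebesgue measure on $H_p$. Using the eigenvalues and their weights as coordinates gives the same notion.

**Lemma 2** (Favard). *Let $R_0=1$ and $R_{l+1}=(1+\theta_l-t_lz)R_l-\theta_lR_{l-1}$ for $0\le l<N$, where $\theta_0=0$ and all the other coefficients $t_l,\theta_l$ are nonzero. There is a unique linear functional $\nu$ on $\mathcal P_{2N-1}$ with $\nu(1)=1$ and*

$$\nu(R_lq)=0\quad\text{for } q\in\mathcal P_{l-1},\ l\le N.$$

*Its restriction to $\mathcal P_{2l-1}$ depends only on $R_0,\dots,R_l$. The form $\nu(q\tilde q)$ is nondegenerate on $\mathcal P_l$ for every $l<N$. Hence $R_l$ is the only element of $\mathcal P_l$ that equals $1$ at $0$ and is $\nu$-orthogonal to $\mathcal P_{l-1}$.*

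## 3 Termination without delay

The idea behind all our results is that a method has to commit to its iterates before it has seen the last parameters of the problem. We begin with the simplest case.

**Theorem 3.** *Let $n\ge4$. A momentum method terminates within $n$ iterations on every problem of grade $n$ if and only if the following holds. There is a polynomial $w=\sigma+\tau z$, positive on $I$ and depending only on $m_0,m_1,m_2$, such that on every problem of grade $n$*

$$x_k=\operatorname*{argmin}_{x\in x_0+\mathcal K_k}\ \sigma f(x)+\frac\tau2\|\nabla f(x)\|_2^2,\qquad1\le k\le n.\tag{3.1}$$

*In that case $g_k^Tw(A)g_i=0$ for $i<k$. If $I=(0,\infty)$, then $\sigma,\tau\ge0$.*

*Proof.* If $w>0$ on $I$, the function in (3.1) is strictly convex with gradient $w(A)\nabla f(x)$. Its minimizer is $A^{-1}b\in x_0+\mathcal K_n$, so (3.1) implies termination.

Conversely, assume termination. On a problem of grade $n$, the polynomial $\pi_n$ is a scalar multiple of $P_n$, so it belongs to

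$$V=\operatorname{span}\{P_{n-2},\,P_{n-1},\,zP_{n-1}\}.$$

A small change in $a_{n-1}$ leaves $V$ unchanged and adds a multiple of $\pi_{n-1}$ to $\pi_n$. Therefore $\pi_{n-1}\in V$ as well.

If $\theta_i=0$ for some $1\le i\le n-2$, then $P_i$ divides every element of $V$. This is impossible, because $\pi_n$ and $\pi_{n-1}$ are coprime. So Lemma 2 applies to $P_0,\dots,P_{n-1}$ and gives a functional $\nu$ on $\mathcal P_{2n-3}$.

This functional annihilates $qv$ for $q\in\mathcal P_{n-3}$ and $v\in V$. Hence it annihilates

$$S=\pi_{n-1}\mathcal P_{n-3}+\pi_n\mathcal P_{n-3}.$$

By coprimality $\dim S=2n-4$, so the annihilator of $S$ in the dual of $\mathcal P_{2n-3}$ has dimension two. It contains the two-dimensional space of functionals $q\mapsto\mathcal L(wq)$ with $w\in\mathcal P_1$. Thus $\nu(q)=\mathcal L(wq)$ for one such $w$. The equations $\mathcal L(w)=1$ and $\mathcal L(wP_1)=0$ determine $w$ from $m_0,m_1,m_2$.

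Suppose that $w(z_0)=0$ for some $z_0\in I$. By Lemma 1, for small $\varepsilon>0$ the numbers $m_i-\varepsilon z_0^i$, $i\le2$, are moments of a two-point measure in $I$. Varying its parameter $a_1$, we may assume that $z_0$ is not one of the two points. Adding mass $\varepsilon$ at $z_0$ gives a history in $H_3$ with the original $m_0,m_1,m_2$ and with $\pi_3(z_0)=0$. Extend it to $H_n$. The resulting problem has the same $w$, and $\rho=\pi_3/(z-z_0)$ satisfies

$$\nu(\rho q)=\tau\mathcal L(\pi_3q)=0\qquad\text{for all }q\in\mathcal P_2.$$

Since $2\le n-2$, this contradicts nondegeneracy in Lemma 2.

So $w$ has no zero in $I$, and it is positive there because $\mathcal L(w)=1$. The orthogonality relations of $\nu$ say that $w(A)g_k\perp\mathcal K_k$ for $k<n$, which is (3.1). For $k=n$, (3.1) is the assumed termination. ∎

Every positive $w\in\mathcal P_1$ is realized by a momentum method, through the three-term recurrence of its orthogonal polynomials [6, 13]. The first step length is

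$$t_0=\frac{\sigma m_0+\tau m_1}{\sigma m_1+\tau m_2},$$

so the first step determines the whole method. When $I=(0,\infty)$, it must lie between the minimal gradient step $m_1/m_2$ and the Cauchy step $m_0/m_1$.

DWGM terminates [1, Theorem 6] and has $t_0=m_1/m_2$, so it corresponds to $\sigma=0$. Its exact iterates are therefore those of the conjugate residual method [15], although they are reported as different in [1].

**Corollary 4.** *Let $I=(0,\infty)$ and $n\ge4$. Suppose that, on every problem of grade $n$, a momentum method terminates within $n$ iterations and satisfies $\|g_2\|_2\le\|g_1\|_2$. Then it generates the DWGM iterates on these problems.*

*Proof.* Suppose that $\sigma>0$ for some $(m_0,m_1,m_2)$. Keep $d_0,a_0,d_1$ fixed, set $d_2=1$, and let $a_1$ decrease to $d_1/a_0$. Each such choice extends to $H_n$. Moreover, $\pi_2(0)\to0^+$, while $g_1$ has constant norm and $\mathcal L(\pi_2^2)=d_0d_1$.

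If $\tau=0$, then $P_2=\pi_2/\pi_2(0)$ and $\|g_2\|_2\to\infty$. If $\tau>0$, the conditions $\mathcal L(wP_2)=\mathcal L(wzP_2)=0$ give

$$P_2=\frac{P_1+s\pi_2}{1+s\pi_2(0)},\qquad s=\frac{\mathcal L(wP_1^2)}{t_0\tau d_0d_1}\ge\frac{\sigma\|g_1\|_2^2}{t_0\tau d_0d_1}>0.$$

Here $s$ has a finite limit $\bar s>0$, and so $\|g_2\|_2^2\to\|g_1\|_2^2+\bar s^2d_0d_1$. Both cases contradict the hypothesis. Hence $\sigma=0$. ∎

## 4 Delayed termination

We now allow extra iterations. Throughout this section, up to Theorem 9, we consider a two-step method that satisfies the following assumption.

**(T)** *There are integers $p_0\ge6$ and $n\ge2p_0$, and numbers $T(p)\le 3p/2-3$, such that for $p_0\le p\le n$ the method terminates within $T(p)$ iterations on almost every problem of grade $p$.*

Put $k_0=p_0-1$. For $k_0\le k<n$, call $h\in H_k$ *regular* if, for each $p$ with $k<p\le n$, the method terminates within $T(p)$ iterations on almost every extension of $h$ to $H_p$. By Fubini's theorem, almost every history is regular, and so is almost every extension of a regular history.

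Call a problem of grade $p$ *regular* if its histories in $H_{k_0},\dots,H_{p-1}$ are regular. Almost every problem is regular. If the termination bound in (T) holds for every problem, then every problem is regular.

We treat the next two parameters $(d,a)$ as indeterminates. With $\xi=z-a$ and $\eta=-d$, we work in the ring

$$\mathcal R=\mathbb R[z,a,d]=\mathbb R[z,\xi,\eta].$$

For $q\in\mathcal R$, $\deg q$ is the degree in $z$ with $a$ and $d$ fixed. A *$\kappa$-form* is an element $q=\sum_lq_l(z)\xi^{\kappa-l}\eta^l$. Different powers of $d$ cannot cancel, so a $\kappa$-form satisfies

$$\deg q=\max_l\,(\deg q_l+\kappa-l).\tag{4.1}$$

For $h\in H_k$, the minimal polynomial of the extension $(h,d,a)$ is

$$\Pi_k=\xi\pi_k+\eta\pi_{k-1}.$$

It is monic of degree $k+1$. It is prime in $\mathcal R$, being linear in $(\xi,\eta)$ with coprime coefficients. We will use the following consequence repeatedly: if $\Pi_k$ divides both $uP_{k-1}+vP_{k-2}$ and $\tilde uP_{k-1}+\tilde vP_{k-2}$, then it divides $(u\tilde v-v\tilde u)P_{k-1}$, and hence it divides $u\tilde v-v\tilde u$.

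**Lemma 5.** *Let $h\in H_k$ be regular. There are an integer $\kappa\ge0$, nonzero coprime $(\kappa+1)$-forms $u,v$, and a $\kappa$-form $c$ that does not vanish identically at $z=0$, such that*

$$uP_{k-1}+vP_{k-2}=c\,\Pi_k,\tag{4.2}$$

$$\deg v\le\deg u=\deg c+2,\qquad\deg c\le T(k+1)-(k+1).\tag{4.3}$$

*In particular $\deg u\le(k-1)/2$. For a momentum method, $\deg v<\deg u$.*

*Proof.* Write $X=P_{k-1}$ and $Y=P_{k-2}$; both depend only on $h$. For each $i\le k$, consider the pairs $(u,v)$ of degree at most $i$ for which $\Pi_k$ divides $uX+vY$. For a momentum method, require also $\deg v<i$. These pairs are the solutions of a homogeneous linear system whose coefficients are polynomials in $(a,d)$. Outside a proper algebraic subset of the plane, every real solution is the specialization of a solution over the field $\mathbb R(a,d)$.

By regularity, we can choose $(a,d)$ outside these finitely many sets so that the method terminates on $(h,d,a)$ at some iteration $K\le T(k+1)$. Iterating (2.3) gives

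$$P_K=\bar uX+\bar vY,\qquad \deg\bar v\le\deg\bar u=K-k+1,\qquad\bar u(0)+\bar v(0)=1,$$

with strict inequality for a momentum method. Lift $(\bar u,\bar v)$ to a solution $(u,v)$ over $\mathbb R(a,d)$ and clear denominators.

We have $\deg u\le (k-1)/2$, so $\Pi_k$ does not divide $u$. It follows that $v\ne0$, and that we may divide $u$ and $v$ by their greatest common divisor. This gives (4.2) with $u,v$ coprime and $u+v\not\equiv0$ at $z=0$. Hence $c\not\equiv0$ at $z=0$. Comparing degrees in (4.2) gives (4.3).

It remains to prove homogeneity. Consider the derivation

$$E=\xi\partial_\xi+\eta\partial_\eta=-(z-a)\partial_a+d\,\partial_d .$$

It raises degrees by at most one, annihilates $X$ and $Y$, and satisfies $E\Pi_k=\Pi_k$. Applying it to (4.2), we get

$$(Eu)X+(Ev)Y=(Ec+c)\Pi_k.$$

Therefore $\Pi_k$ divides $uEv-vEu$. The latter has degree at most $2\deg u+1\le k$, so it is zero.

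Since $u$ and $v$ are coprime, $u$ divides $Eu$. The operator $E$ does not increase the total degree in $(z,\xi,\eta)$, so $Eu$ is a constant multiple of $u$. Then $Ev$ is the same multiple of $v$. By Euler's identity, $u$ and $v$ are homogeneous in $(\xi,\eta)$ of the same degree. By (4.2), $c$ is homogeneous of one degree less. ∎

Fix one such triple for every regular history. The next lemma compares consecutive triples.

**Lemma 6.** *Let $h\in H_k$ and $h'=(h,d_k,a_k)\in H_{k+1}$ be regular, with triples $(u,v,c)$ and $(u',v',c')$. Let $\varphi$ be the automorphism of $\mathcal R$ defined by*

$$(\varphi q)(z,\xi,\eta)=q\big(z,(z-a_k)\xi+\eta,-d_k\xi\big).$$

*Then $N_{k-1}\neq0$, and there is a divisor $G\in\mathbb R[z]$ of $N_{k-1}$ such that*

$$M_{k-1}u'+v'=G\,\varphi u,\qquad-N_{k-1}u'=G\,\varphi v,\qquad c'=G\,\varphi c.\tag{4.4}$$

*Proof.* By (2.4), $\Pi_{k+1}=\varphi\Pi_k$. Put $\tilde u=M_{k-1}u'+v'$ and $\tilde v=-N_{k-1}u'$. From (2.3) and (4.2),

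$$\tilde uP_{k-1}+\tilde vP_{k-2}=c'\Pi_{k+1},\qquad(\varphi u)P_{k-1}+(\varphi v)P_{k-2}=(\varphi c)\Pi_{k+1}.$$

Hence the prime $\Pi_{k+1}$ divides the form $W=\tilde v\,\varphi u-\tilde u\,\varphi v$.

Set $\xi=1$, regard $\eta$ as a constant, and count degrees in $z$.

- $\Pi_{k+1}$ becomes $\pi_{k+1}+\eta\pi_k$, of degree $k+1$.
- $\varphi u$ and $\varphi v$ become $u$ and $v$ evaluated at $a=a_k-\eta$, $d=d_k$. Their degrees are at most $\lfloor(k-1)/2\rfloor$.
- By (4.1), $\tilde u$ and $\tilde v$ have degrees at most $\lfloor k/2\rfloor+1$.

Thus $W(z,1,\eta)$ has degree at most $k$ and must vanish. By homogeneity, $W=0$.

Since $\varphi u$ and $\varphi v$ are coprime, $(\tilde u,\tilde v)=G(\varphi u,\varphi v)$ for some $G\in\mathcal R$. It follows that $c'=G\varphi c$, so $G\ne0$. Then $\tilde v\neq0$, and so $N_{k-1}\ne0$. Finally, $G$ divides both $N_{k-1}u'=-\tilde v$ and $N_{k-1}v'=N_{k-1}\tilde u+M_{k-1}\tilde v$. As $u'$ and $v'$ are coprime, $G$ divides $N_{k-1}$. ∎

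Lemma 6 shows that $\kappa$ is constant along a regular problem. We now show that a positive value is incompatible with (T).

**Lemma 7.** *For every regular problem and $k_0\le k<p$, we have $\kappa=0$. That is, $c=C_k(z)$ is a polynomial in $z$ alone, and $u,v$ are linear in $(\xi,\eta)$.*

*Proof.* It suffices to treat a regular history in $H_{k_0}$. Write its form as $c=\sum_lq_l(z)\xi^{\kappa-l}\eta^l$. Let $\psi(y)$ be the sum of the terms $\operatorname{lc}(q_l)\,y^l$ over the indices that attain the maximum in (4.1), where $\operatorname{lc}$ denotes the leading coefficient. Then $\psi\ne0$.

Choose successive regular extensions up to $H_{n-1}$, with $\psi(-d_{k_0})\ne0$. This takes $j=n-p_0$ extensions. By Lemma 6, the final form $c^*$ is a nonzero multiple of $c(z,\xi^*,\eta^*)$, where $(\xi^*,\eta^*)$ is obtained from $(z-a,-d)$ by $j$ substitutions of the type defining $\varphi$. The substitution with index $k_0$ is made last.

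By induction, $\xi^*$ is monic of degree $j+1$, and $\eta^*$ has degree $j$ and leading coefficient $-d_{k_0}$. The coefficient of $z^{\kappa j+\deg c}$ in $c(z,\xi^*,\eta^*)$ is therefore $\psi(-d_{k_0})\ne0$. Together with (4.3), this gives

$$\kappa\,\frac n2\le\kappa(n-p_0)\le\deg c^*\le T(n)-n\le\frac n2-3 .$$

Hence $\kappa=0$. ∎

We can now prove the main result.

**Theorem 8.** *Let a momentum method satisfy* (T), *and put $\delta=T(p_0)-p_0$. For every regular problem of grade $p$, with $p_0<p\le n$, there are an integer $r\ge0$, nonzero polynomials $B$ and $U$, and a linear functional $\nu$ on $\mathbb R[z]$ with the following properties.*

(i) *We have $B(0)\ne0$, $\ r+\deg B\le\delta$, $\ \deg U\le\deg B+2r+1$, and*

$$\nu(Bq)=g_0^TU(A)q(A)g_0\qquad\text{for all }q\in\mathbb R[z].\tag{4.5}$$

(ii) *The data $r$, $B$, $U$, and the values of $\nu$ on polynomials of degree less than $\deg B$, depend only on $m_0,\dots,m_{2p_0-3}$.*

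(iii) *For $r\le k\le p-2$ we have $P_k=P_rR_{k-r}$, where $R_l$ is the unique element of $\mathcal P_l$ that equals $1$ at $0$ and is $\nu$-orthogonal to $\mathcal P_{l-1}$.*

*In particular,*

$$g_k^TU(A)g_i=0\qquad\text{whenever }\ i+2\delta<k\le p-2.\tag{4.6}$$

*Proof.* Each $N_i=\theta_i$ is constant. By Lemmas 6 and 7, $\theta_i\ne0$ for $k_0-1\le i\le p-3$, and all $C_k$ are scalar multiples of $C=C_{k_0}$. Put $e=\deg C$. By Lemma 5,

$$C(0)\ne0,\qquad e\le\delta\le(k_0-5)/2 .$$

Take the coefficient of $\xi$ in (4.2). Using (4.1) and (4.3), we obtain for $k_0\le k<p$

$$C\pi_k=u_1P_{k-1}+v_1P_{k-2},\qquad\deg u_1\le e+1,\quad\deg v_1\le e,\tag{4.7}$$

where $u_1$ and $v_1$ depend on $k$.

Let $r\le k_0-2$ be the last index with $\theta_r=0$. Then $P_k=P_rR_{k-r}$ for $k\ge r$, and $R_0,\dots,R_N$, with $N=p-2-r$, satisfy the hypotheses of Lemma 2. Let $\nu$ be their functional on $\mathcal P_{2N-1}$. By (4.2), $P_r$ divides $C\pi_{k_0}$ and $C\pi_{k_0-1}$. Hence $C=P_rB$, where $B(0)\ne0$ and $r+\deg B=e$.

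Put $D=e+r+2$, so that $D\le2e+2\le k_0-3$. Dividing (4.7) by $P_r$ and using the orthogonality of the $R_l$, we get

$$\nu(B\pi_kq)=0\qquad\text{for } q\in\mathcal P_{k-D-1}.\tag{4.8}$$

This holds for $k_0\le k<p$, a range with at least two indices. The identity $d_k\pi_{k-1}=(z-a_k)\pi_k-\pi_{k+1}$ extends it downwards to all $k$ with $D<k<p$.

Let $S$ be the span of the polynomials $\pi_kq$ that appear in (4.8), and put $J=2p-D-3$. Then $S\subset\mathcal P_J$, and $S$ contains a polynomial of every degree from $D+1$ to $J$. Its annihilator therefore has dimension at most $D+1$. The functionals $q\mapsto\mathcal L(Uq)$, $U\in\mathcal P_D$, annihilate $S$, and they form a space of dimension $D+1$ because $\mathcal L$ is positive definite on $\mathcal P_D$. Consequently,

$$\nu(Bq)=\mathcal L(Uq)\quad\text{for all }q\in\mathcal P_J,\tag{4.9}$$

for some $U\in\mathcal P_D$. Since $J+\deg B=2N-1$, formula (4.5) extends $\nu$ consistently to all polynomials. This proves (iii). Also $U\ne0$, because $\deg B<N$ and $\nu$ is nondegenerate on $\mathcal P_{\deg B}$.

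The polynomial $U$ is determined by (4.9) for $q\in\mathcal P_D$. These equations involve only $m_0,\dots,m_{2D}$ and the values of $\nu$ on $\mathcal P_{2e+2}$. By Lemma 2, those values depend only on $P_0,\dots,P_D$. Thus all the data in (ii) are determined by the history in $H_{k_0}$, which proves (ii).

To complete (i), we must exclude $\deg U=D$. Take two regular problems of grade $k_0+2$ that share the given history in $H_{k_0}$ and the parameter $d_{k_0}$, but differ in $a_{k_0}$. They exist by Fubini's theorem. They have the same $B$, $U$ and $P_0,\dots,P_{k_0}$, and so the same value of $\nu(Bz^J)$, where now $J=2k_0+1-D$. Their moments agree up to $m_{2k_0}$ and differ at $m_{2k_0+1}$. If $\deg U=D$, their values of $\mathcal L(Uz^J)$ would differ, contradicting (4.9). Hence $\deg U\le D-1=\deg B+2r+1$.

Finally, $g_k^TU(A)g_i=\nu(BP_rP_iR_{k-r})$. This vanishes when $\deg B+r+i<k-r$, and $\deg B+2r\le2\delta$ gives (4.6). ∎

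If $B$ does not vanish on the spectrum of $A$, then (4.5) says that $\nu(q)$ equals $g_0^Tq(A)U(A)B(A)^{-1}g_0$ plus a combination of values and derivatives of $q$ at the zeros of $B$. So the method takes $r$ steps, restarts, and then runs CG with a rational weight and finitely many artificial eigenvalues. All of these features occur. Running CG after $r$ arbitrary steps gives $B=1$ and $U=P_r^2$. Adding one artificial eigenvalue $\lambda$ gives $B=U=z-\lambda$.

Theorem 8 has a converse. Fix data satisfying (i), and suppose that the recurrence for the $R_l$ does not break down. The bound on $\deg U$ ensures that $R_{k-r}$ involves only $m_0,\dots,m_{2k}$, so (iii) defines a momentum method. By (4.5), $B\pi_p$ is $\nu$-orthogonal to every polynomial. The method therefore terminates by iteration $p+r+\deg B\le p+\delta$. Thus a method that is allowed a delay of almost $p/2$ must follow a recurrence whose own delay, barring breakdown, is bounded.

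The same lemmas limit the use of Nesterov's extrapolation.

**Theorem 9.** *Let a two-step method satisfy* (T). *On every regular problem of grade $p$, with $p_0<p\le n$, at most $2(T(p)-p)+3$ of the indices $p_0-2\le i\le p-3$ have $\gamma_i\ne0$.*

*Consequently, suppose that a two-step method has $\gamma_k\ne0$ for all $k$ beyond a fixed index, and that for all large $p$ it terminates within $T(p)$ iterations on almost every problem of grade $p$. Then $\limsup_{p\to\infty} T(p)/p\ge3/2$.*

*Proof.* By Lemma 7, write $u=u_1\xi+u_2\eta$ and $v=v_1\xi+v_2\eta$ for the history in $H_k$. Put $\Delta_k=u_1v_2-u_2v_1$, which is nonzero because $u$ and $v$ are coprime. Taking Jacobian determinants with respect to $(\xi,\eta)$ in (4.4), we obtain

$$N_{k-1}\Delta_{k+1}=d_kG^2\Delta_k,\qquad C_{k+1}=GC_k .$$

So $\chi_k=2\deg C_k-\deg\Delta_k$ satisfies $\chi_{k+1}-\chi_k=\deg N_{k-1}$. This increment is $1$ if $\gamma_{k-1}\ne0$, and $0$ otherwise.

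By (4.1) and (4.3), $\deg\Delta_k\le2\deg C_k+3$. Hence $\chi_{k_0}\ge-3$, while $\chi_{p-1}\le2(T(p)-p)$. This proves the first claim.

If $\limsup T(p)/p<3/2$, then (T) holds for a large $p_0$ and every $n\ge2p_0$. The first claim gives $p-p_0\le2(T(p)-p)+3$ for all $p>p_0$, a contradiction. ∎

We close by showing that the rigidity in Theorem 8 disappears at $3p/2$.

**Theorem 10.** *Prescribe any constants $t_k>0$ for $k\ge0$ and $\theta_k>0$ for $k\ge1$. There is a momentum method that, on problems of grade $p\ge2$, uses these constants to compute $x_1,\dots,x_{p-1}$, and that terminates on almost every such problem within*

$$p-1+\lceil p/2\rceil<3p/2$$

*iterations.*

*Proof.* The method uses the prescribed constants while the Hankel matrix of $m_0,\dots,m_{2k+2}$ is nonsingular. This first fails at $k=p-1$. At that point the moments determine $\pi_p$, and hence the relevant eigenvalues $\lambda_1,\dots,\lambda_p$.

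Put $X=P_{p-1}$, $Y=P_{p-2}$ and $j=\lceil p/2\rceil\le p-1$. Any $j$ further steps produce a polynomial $uX+vY$, with $(u,v)$ in the $2j$-dimensional affine space

$$\mathcal A_j=\{(u,v):\ \deg u\le j,\ \deg v<j,\ u(0)+v(0)=1\}.$$

If the first of these steps has coefficients $(t,\theta)$ and the remaining ones produce $(u',v')\in\mathcal A_{j-1}$, then

$$u=(1+\theta-tz)u'+v',\qquad v=-\theta u' .$$

Conversely, suppose that $\deg u=j$, $\deg v=j-1$, and the quotient of $u$ by $v$ is not $-1$ at $z=0$. Then these equations determine $t\neq0$, $\theta\ne0$ and $(u',v')\in\mathcal A_{j-1}$ rationally. By induction, the attainable pairs include a Zariski open set $\mathcal O\subset\mathcal A_j$ that contains the pair $(u^\circ,v^\circ)$ given by the prescribed constants.

For nodes $\lambda_1,\dots,\lambda_{2j}$, consider the square linear system on $\mathcal A_j$

$$u(\lambda_i)X(\lambda_i)+v(\lambda_i)Y(\lambda_i)=0,\qquad1\le i\le2j.\tag{4.10}$$

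Since the prescribed constants are positive, their polynomials are orthogonal for a positive measure [3, Ch. I]. Hence $X$ and $Y$ are coprime, and $Z=u^\circ X+v^\circ Y$ has $p-1+j$ distinct nonzero real roots.

Let $(u,v)$ be a difference of two elements of $\mathcal A_j$, and suppose that $uX+vY$ vanishes at all these roots. It also vanishes at $0$, so it is the zero polynomial. Coprimality and $\deg v<\deg X$ then give $u=v=0$. We can therefore choose $2j$ roots of $Z$ as nodes so that (4.10) is nonsingular. Its solution is $(u^\circ,v^\circ)\in\mathcal O$.

The solution of (4.10) is a rational function of the nodes. It follows that, outside a proper algebraic set of nodes, the solution exists and lies in $\mathcal O$. If $p$ is odd, then for almost every $(\lambda_1,\dots,\lambda_p)$ we can choose an auxiliary node $\lambda_{p+1}$ so as to avoid that set. The corresponding $j$ steps annihilate the gradient. On the exceptional problems, the method may keep the prescribed constants. ∎

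For this method, (4.6) cannot hold for almost every problem of large grade with a nonzero $U$ of bounded degree that is determined by a bounded number of moments. Indeed, $P_k$ is a fixed polynomial of degree $k$ for $k<p$. The equation $\mathcal L(UP_k)=0$ would then determine a late moment from the earlier ones, contradicting Lemma 1. So the bound $3p/2-3$ in (T) cannot be replaced by $3p/2$.

## 5 Conclusions and perspectives

The conjugacy found in [1] is a necessary consequence of finite termination. Among momentum methods, termination without delay leaves only the weighted family of [13], and monotone gradient norms single out DWGM. Delays of up to $p/2-3$ iterations add only an initial restart and a rational modification of bounded degree, apart from the steps after iteration $p-2$. At a delay of $p/2$, any prescribed positive schedule can be made to terminate on almost every problem.

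These results also constrain extensions to non-quadratic functions. An extension that reduces to a momentum method on quadratics, and keeps $n$-step termination, must agree there with (3.1). An extension based on Nesterov's extrapolation must switch it off, in all but a bounded number of the first $p-2$ steps, if it is to terminate with bounded delay.

Several questions remain open. We have not treated more than one momentum term, or finite precision. The method of Theorem 10 stores a growing number of scalars and changes its rule once the eigenvalues are known. It would be interesting to know whether the threshold exceeds $3/2$ for methods given by one fixed formula in a bounded number of inner products.
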